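# Robust Influence Maximization with Θ(√(kn)) Seeds on Networks with In-Weights at Most One

Claude

*Autonomous unpublished manuscript*

## Abstract

The general bicriteria algorithms for Robust Influence Maximization pay for the number of candidate influence functions, both in seeds and in running time. They give nothing when every edge parameter is only known to lie in an interval, or when the diffusion model itself is unknown. We remove this dependence for networks in which the upper bounds on the influences entering each node sum to at most 1. This condition always holds in the interval version of the Linear Threshold model.

From the upper bounds alone, a randomized polynomial-time algorithm selects $O(\sqrt{kn/\epsilon})$ of the $n$ nodes. They achieve a $1-\epsilon$ fraction of the influence of the best $k$ seeds, simultaneously under every Linear Threshold, Independent Cascade and general threshold model that respects the bounds, submodular or not. For Linear Threshold weights known up to relative error $q$, already $O(k/\epsilon+\sqrt{qkn/\epsilon})$ seeds suffice. For constant $\epsilon$, both bounds are tight.

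The square root is also the computational limit when one competes only with the best robust set of size $k$. With $n^{1/2-\epsilon}k$ seeds, the Linear Threshold interval problem cannot be approximated within some constant factor unless NP = RP, or within any constant factor under the Planted Clique Hypothesis. Finally, if in-weights may reach $1+\delta$, the Independent Cascade model can require $\Omega(n)$ seeds.

## 1 Introduction

An algorithm for Influence Maximization is handed a diffusion model and a number for every edge, and neither deserves much trust. He and Kempe [13] therefore proposed to optimize against a whole set $\Sigma$ of influence functions. They judge a seed set by its *robust ratio* $\rho$: the smallest fraction it attains, over all $\sigma\in\Sigma$, of the influence of the best $k$ seeds for $\sigma$. Their algorithm approximates the best ratio using about $k\ln|\Sigma|$ seeds, and they show that the logarithmic factor is needed in general.

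### 1.1 The Cost of Listing the Scenarios

This guarantee suits a short list of scenarios, such as five topics or six months of data. The most basic kinds of uncertainty do not produce short lists.

- In the *Perturbation Interval* model [12], each edge parameter ranges over its own interval. Even after restricting to endpoints, $\ln|\Sigma|$ is linear in the number of edges, so the seed budget exceeds the size of the network.
- If we do not know how individuals combine the influences of their neighbors, then $\Sigma$ contains a continuum of different models.

For intervals, He and Kempe proved that a logarithmic factor of extra seeds is necessary under the Independent Cascade models. They gave no algorithm with a guarantee, and they noted that their reduction does not cover the Linear Threshold model. They also asked whether a nearly worst-case parameter setting for a given seed set can be found efficiently, since this would let an algorithm generate scenarios as needed.

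### 1.2 Modeling Uncertainty by Upper Bounds

Our algorithm never looks at a scenario. Its input is an upper bound $r_{u,v}$ on how much $u$ can ever add to the probability that $v$ becomes active. We assume that

$$\sum_u r_{u,v}\le 1\qquad\text{for every node } v. \tag{1}$$

The adversary may choose any threshold model consistent with these bounds, using a different rule at each node if it likes.

Condition (1) is part of the definition of the Perturbation Interval model for Linear Thresholds [12], so there it is no restriction. For Independent Cascades it is a restriction. It holds, for example, when the probabilities are at most the "weighted cascade" values $1/\mathrm{indeg}(v)$.

### 1.3 Our Approach and Results

We address three questions.

1. How many seeds does it take to be nearly optimal in all scenarios at once?
2. Can an efficient algorithm use fewer when a small robust solution exists?
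3. Can one find the worst scenario for a given seed set?

Our main result (Theorem 4) is that under (1), for every budget $B$, one can efficiently find $B$ seeds $S$ such that

$$\sigma(T)\;\le\;\sigma(S)+34\,|T|\cdot\frac{\mathrm{OPT}_B(\sigma_r)}{B}$$

for every set $T$ and every admissible influence function $\sigma$. Here, $\mathrm{OPT}_B(\sigma_r)\le n$ is the best Linear Threshold influence of $B$ seeds under the weights $r$. Up to the constant, this is what the greedy algorithm guarantees for the single function $\sigma_r$. It has the following consequences.

- With $O(k/\epsilon)$ seeds, we are within $\epsilon n$ of the optimum in every scenario. With $O(\sqrt{kn/\epsilon})$ seeds, we have $\rho\ge1-\epsilon$ (Corollary 5).
- Suppose that the optima of $\sigma_r$ and of a known lower bound on all scenarios differ by a factor of at most $\kappa$ at every budget. Then $O(\kappa k/\epsilon)$ seeds give $\rho\ge 1-\epsilon$, however large $\Sigma$ is (Corollary 6).
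- For Linear Threshold intervals of relative width $q$, $O(k/\epsilon+\sqrt{qkn/\epsilon})$ seeds give $\rho\ge1-\epsilon$ (Theorem 7).

For constant $\epsilon$, all three bounds on the seeds needed for $\rho\ge 1-\epsilon$ are tight (Proposition 8).

The answers to the other two questions are negative (Theorem 2). Unless NP = RP, a factor $n^{1/2-\epsilon}$ of extra seeds does not suffice to approach the best robust ratio in the Linear Threshold interval model. Under the Planted Clique Hypothesis, it does not suffice for any constant fraction of that ratio, and the worst case of a given seed set cannot be approximated within any constant. Thus, the exponent $1/2$ is exact. The scenario generation proposed in [13] is intractable under that hypothesis, but our guarantees do not need it.

The algorithm views a backward random walk as a voter who ranks nodes in the order in which it visits them. A seed set is robust if few voters rank any outside node above all of the seeds. Small sets with this property are known in social choice as approximately stable committees [14].

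### 1.4 Scope of the Assumption

The constant 1 in (1) cannot be raised. With in-weights $1+\delta$, an Independent Cascade instance can require linearly many seeds (Proposition 9). A network that violates (1) at only a few nodes can be handled by seeding those nodes. Our results do not replace those of [13] for arbitrary finite families, which need not have a common upper bound satisfying (1). We have not optimized constants, and we report no experiments.

## 2 Related Work

Kempe et al. [17] introduced the discrete-time models used here, together with their live-edge descriptions. For finite $\Sigma$, the algorithm of He and Kempe [13] builds on Krause et al. [19]. Later work treats distributions over solutions [7] and richer constraints [1], again for explicitly listed functions. Kalimeris et al. [15] handle infinite families that are governed by a low-dimensional hyperparameter.

The closest algorithmic result for intervals is due to Chen et al. [8], for Independent Cascades. They run the greedy algorithm on the lower and on the upper endpoints. The resulting guarantee is proportional to the ratio between the influences at the two extremes, which can be as small as $O(1/n)$. Their a priori bound is constant only for relative widths $O(1/n)$. Lowalekar et al. [21] give a constraint generation heuristic for minimizing regret, and Nannicini et al. [22] give an exact method for a robust threshold model. Chen et al. [6] fix the edge probabilities and let the adversary choose their correlations. We know of no earlier polynomial-time algorithm that achieves a constant robust ratio with $o(n)$ seeds for all Linear Threshold interval instances, even for $k=1$.

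Elkind et al. [10] asked for small committees that no single candidate beats among many voters. Cheng et al. [9] constructed lotteries with this property, and Jiang et al. [14] rounded them to committees. Charikar et al. [5] improved the constant. Lemma 3 is the theorem of Jiang et al. for rankings, and we use their iterative rounding. We include a proof because we need an explicit algorithm for weighted, truncated rankings.

Several other ingredients have precedents. Linear Threshold influence is a sum over simple paths [11], and path sums have been used to bound influence in triggering models [18]. The recursion in Lemma 1 resembles the self-avoiding walk expansions for spin systems [26]. Sampling backward from random nodes is due to Borgs et al. [3]. Independent sets have been used to prove hardness for Linear Thresholds [20], whose APX-hardness was shown in [24]. Our list-pruning step is a self-reducibility argument in the tradition of Selman [25].

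## 3 Models and Problem Definition

### 3.1 Influence Diffusion Models

The network has a set $V$ of $n$ nodes. An influence function $\sigma$ maps a seed set to the expected final number of active nodes. We write $\mathrm{OPT}_k(\sigma)=\max_{|T|\le k}\sigma(T)$.

In a *general threshold model*, each node $v$ has a monotone function $f_v:2^{V\setminus\{v\}}\to[0,1]$ with $f_v(\emptyset)=0$, and an independent uniform threshold $\theta_v\in(0,1]$. It becomes active once the set $A$ of active nodes satisfies $f_v(A)\ge\theta_v$. Two special cases are standard [17]:

- The Linear Threshold model (DLT) has $f_v(A)=\sum_{u\in A}w_{u,v}$.
- The Independent Cascade model (DIC) has $f_v(A)=1-\prod_{u\in A}(1-p_{u,v})$.

In the continuous-time Independent Cascade model (CIC), edges have independent random delays in $[0,\infty]$. A node is active if some path from a seed to it has total delay at most a finite window length $\tau$.

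For $r$ satisfying (1), we denote by $\sigma_r$ the DLT function with weights $r$. The *reverse walk* $L_z$ starts at $z$ and moves from its current node $v$ to $u$ with probability $r_{u,v}$. It stops with the remaining probability, and it also stops instead of revisiting a node. We regard $L_z$ as a list of distinct nodes beginning with $z$. By the live-edge description of the DLT model [17],

$$\sigma_r(X)=\sum_z \Pr[L_z\cap X\ne\emptyset]. \tag{2}$$

### 3.2 Robust Influence Maximization

**Definition 1** ([13]). Given a set $\Sigma$ of influence functions and an integer $k$, the robust ratio of a set $S$ of any size is
$$\rho(S)=\inf_{\sigma\in\Sigma}\frac{\sigma(S)}{\mathrm{OPT}_k(\sigma)}.$$
We write $\rho^*=\max_{|S|\le k}\rho(S)$.

In the Perturbation Interval model, $\Sigma$ consists of all DLT functions, or all DIC functions, whose parameters lie in given intervals $[\ell_e,r_e]$. For the DLT model, $r$ must satisfy (1). An instance has *width* $q\in(0,1]$ if $\ell_e\ge(1-q)r_e$ for all $e$. Every instance has width 1.

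### 3.3 Dominated Influence Functions

For a simple directed path $\pi$, let $r(\pi)$ be the product of the $r_e$ along it. A path consisting of one node has $r(\pi)=1$. Define

$$F(t\mid S)=\sum_{\pi \text{ starts at } t,\ \pi\cap S=\emptyset} r(\pi).$$

This quantity is non-increasing in $S$. It is 0 for $t\in S$, and at least 1 otherwise.

**Definition 2.** Let $\Lambda\ge1$. A monotone function $\sigma$ with $\sigma(S)\ge|S|$ is *$\Lambda$-dominated* by $r$ if $\sigma(S\cup\{t\})-\sigma(S)\le\Lambda F(t\mid S)$ for all $S$ and $t$.

**Lemma 1.** *The following influence functions are dominated by $r$.*

1. *Every general threshold model with $f_v(A\cup\{u\})-f_v(A)\le r_{u,v}$ for all $A,u,v$, with $\Lambda=1$. This includes DLT and DIC with parameters at most $r$.*
2. *Every CIC model in which each edge $e$ has delay at most $\tau$ with probability at most $r_e$, with $\Lambda=1$.*
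3. *Every CIC model with exponential delays of rates at most $a\cdot r_e$, with $\Lambda=e^{a\tau}$.*

Part 1 does not require submodularity. For example, it allows $f_v(A)=\frac12(\sum_{u\in A}r_{u,v})^2$ under (1).

*Proof.* Fix $S$ and $t\notin S$.

For Part 1, let $Z$ be disjoint from $S\cup\{t\}$. Let $A_Z(X)$ be the final active set for seeds $X$ when the nodes of $Z$ are forbidden to become active. For $v\notin Z$, define
$$g_Z(v)=\Pr\big[v\in A_Z(S\cup\{t\})\setminus A_Z(S)\big].$$
Then $g_Z(v)=0$ for $v\in S$, and $g_Z(t)\le1$.

Consider any other $v$, and let $Z'=Z\cup\{v\}$. The processes for $Z$ and $Z'$ agree until $v$ becomes active. So for $X\in\{S,S\cup\{t\}\}$, we have $v\in A_Z(X)$ exactly when $\theta_v\le f_v(A_{Z'}(X))$. The sets $A_{Z'}(X)$ are nested and independent of $\theta_v$. Therefore,
$$g_Z(v)=\mathbb E\big[f_v(A_{Z'}(S\cup\{t\}))-f_v(A_{Z'}(S))\big]\le\sum_{u\notin Z'}r_{u,v}\,g_{Z'}(u).$$
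By induction on $n-|Z|$, $g_Z(v)$ is at most the sum of $r(\pi)$ over the simple paths from $t$ to $v$ that avoid $S\cup Z$. Summing $g_\emptyset(v)$ over $v$ proves Part 1.

For Parts 2 and 3, suppose that $t$ reaches $v$ within time $\tau$, while $S$ does not. Then some simple path from $t$ to $v$ has delay at most $\tau$. It avoids $S$, since otherwise a suffix of it would activate $v$ from $S$. By a union bound, it suffices to show that each simple path $\pi$ has delay at most $\tau$ with probability at most $\Lambda r(\pi)$.

In Part 2, this follows from independence. In Part 3, the density of the delay of $e$ is at most $ar_e$. For a path with $j$ edges, the probability is thus at most $r(\pi)(a\tau)^j/j!\le e^{a\tau}r(\pi)$. ∎

## 4 Algorithms and Hardness

We begin with what efficient algorithms cannot do. An *$\alpha$-approximation with blow-up $\beta$* is a polynomial-time algorithm that, with probability at least $2/3$, returns a set $S$ with $|S|\le\beta k$ and $\rho(S)\ge\alpha\rho^*$.

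We use the following form of the *Planted Clique Hypothesis* (see, e.g., [4]). For every constant $p_0\in(0,1)$, no randomized polynomial-time algorithm distinguishes, with error $o(1)$, the random graph $G(N,p_0)$ from the same graph with a clique planted on $\lfloor N^{1/4}\rfloor$ random vertices.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and $q\in(0,1]$. Consider Perturbation Interval instances of width $q$ that satisfy (1) and have $k\le n^\epsilon$.*

1. *There is an absolute constant $\alpha_0<1$ such that for the DLT model, no $\alpha_0$-approximation with blow-up $n^{1/2-\epsilon}$ exists unless NP = RP. No deterministic one exists unless P = NP.*
2. *Under the Planted Clique Hypothesis, no $\alpha$-approximation with blow-up $n^{1/2-\epsilon}$ exists for any constant $\alpha>0$, for either the DLT or the DIC model.*
3. *Under the same hypothesis, and for either model, no polynomial-time algorithm estimates $\rho(S)$ for a given $S$ within a constant factor. Nor can one find a $\sigma\in\Sigma$ with $\sigma(S)/\mathrm{OPT}_k(\sigma)=O(\rho(S))$.*

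The proof is given in Appendix A. We now show that a blow-up of $O(\sqrt n)$ is enough to compete even with the scenario-specific optima.

### 4.1 Bicriteria Approximation Algorithm

By Definition 2, it suffices to find a small set $S$ that makes every $F(t\mid S)$ small.

Say that $t$ *beats* $S$ in a list if $t$ occurs in the list and no node of $S$ occurs at or before $t$. A simple path $\pi$ ending in $z$, read backward, is a prefix of $L_z$ with probability $r(\pi)$. Hence,

$$F(t\mid S)=\sum_z\Pr[t\text{ beats }S\text{ in }L_z]. \tag{3}$$

The usual algorithms try to *cover* reverse walks. That is not enough here, because the adversary can cut a walk just before it reaches a seed. We must instead meet the walks early, so that any cut which separates a walk from $S$ also separates it from most competitors.

For lists $L$ with weights $\omega_L\ge0$, let $\mathrm{load}(t\mid S)$ be the total weight of the lists in which $t$ beats $S$. For $x\in\mathbb R_{\ge0}^V$, let $x(L_{\le t})$ be the sum of $x$ over the prefix of $L$ that ends with $t$. The *head* of $L$ is its shortest prefix on which $x$ sums to at least $1/2$, if there is one.

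> **Algorithm 1: Intercept**$(r,B)$
> 1. For each $z$, draw $81n$ independent copies of $L_z$, each of weight $1/(81n)$.
> 2. Run $B$ steps of the greedy maximum coverage algorithm on these lists. Let $\mathcal L$ consist of the lists it covers.
> 3. Return Committee$(\mathcal L,B)$.

> **Algorithm 2: Committee**$(\mathcal L,B)$
>
> Let $W>0$ be the weight of $\mathcal L$. Set $S=\emptyset$ and $\mathcal L_0=\mathcal L$. For $i=0,1,2,\dots$:
> 1. Let $W_i$ be the weight of $\mathcal L_i$, $m_i=2^{-i}\cdot 8W/B$, and $b_i=W_i/m_i$. If $b_i\le1$, return $S$.
> 2. Among all $x\ge0$ with $\sum_tx_t=b_i$, minimize $\max_t\phi_t(x)$, where
> $$\phi_t(x)=\sum_{L\in\mathcal L_i,\ L\ni t}\omega_L\max\{0,\,1-x(L_{\le t})\}.$$
> 3. Repeat $\lceil 2b_i\ln4\rceil$ times: add to $S$ a node that lies in the largest weight of heads still disjoint from $S$.
> 4. Let $\mathcal L_{i+1}$ consist of the lists in $\mathcal L_i$ that have a head disjoint from $S$.

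**Lemma 3** (after Jiang et al. [14]). *Committee runs in polynomial time. It returns a set $S$ with $|S|\le B$ and $\mathrm{load}(t\mid S)\le16W/B$ for all $t$.*

*Proof.* Step 2 is a linear program. We first show that its value is at most $m_i/2$.

Each $\phi_t$ is convex. By the minimax theorem, it suffices to find, for each distribution $\mu$ on $V$, a feasible $x$ with $\sum_t\mu_t\phi_t(x)\le m_i/2$. Take $x=b_i\mu$. For each list $L$, comparing a sum with the integral of a non-increasing function gives
$$\sum_{t\in L}\mu_t\max\{0,1-b_i\mu(L_{\le t})\}\le\int_0^\infty\max\{0,1-b_is\}\,ds=\frac1{2b_i}.$$
Summing over the lists yields $W_i/(2b_i)=m_i/2$, as required.

Every head has $x$-mass at least $1/2$, and $x$ has total mass $b_i$. So in each repetition of Step 3, some node lies in at least a $1/(2b_i)$ fraction, by weight, of the remaining heads. It follows that $W_{i+1}\le W_i/4$, and hence $b_i\le2^{-i}B/8$. The algorithm therefore stops after $O(\log B)$ rounds.

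A round with $b_i>1$ adds at most $2b_i\ln4+1\le4b_i$ nodes. Thus, $|S|\le4\sum_i2^{-i}B/8\le B$.

Now suppose that $t$ beats the final set $S$ in a list $L\in\mathcal L_i\setminus\mathcal L_{i+1}$. Either $L$ has no head in round $i$, or $t$ strictly precedes a node of its head. In both cases, $x(L_{\le t})<1/2$. These lists therefore contribute at most $2\phi_t(x)\le m_i$ to the load of $t$. The lists that remain when the algorithm stops in round $i$ have total weight $W_i\le m_i$. Altogether, the load is at most $\sum_im_i\le16W/B$. ∎

**Theorem 4.** *Let $r$ satisfy (1), and let $1\le B\le n$. Intercept runs in polynomial time and returns a set $S$ with $|S|\le B$. With probability at least $1-2^{-n}$,*
$$\sigma(T)\le\sigma(S)+34\Lambda\,|T|\cdot\frac{\mathrm{OPT}_B(\sigma_r)}{B}$$
*holds simultaneously for all $\Lambda$, all functions $\sigma$ that are $\Lambda$-dominated by $r$, and all $T\subseteq V$.*

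*Proof.* By (2) and (3), the sampled lists give unbiased estimates of $\sigma_r(X)$ for $X\neq\emptyset$, and of $F(t\mid X)$ for $t\notin X$. There are at most $2^n+n2^{n-1}\le3^n$ such quantities, and each is at least 1.

Each estimate is a sum of independent indicators, divided by $81n$. By the Chernoff bound, it has relative error more than $1/3$ with probability at most $2e^{-3n}$. Hence, with probability at least $1-2^{-n}$, all estimates have relative error at most $1/3$. Assume that this is the case.

The covered lists then have weight $W\le\frac43\mathrm{OPT}_B(\sigma_r)$. The $B$ gains of the greedy algorithm are non-increasing and sum to $W$. So each node lies in uncovered lists of total weight at most $W/B$. By Lemma 3, each node $t$ therefore beats $S$ in sampled lists of total weight at most $17W/B$. We conclude that
$$F(t\mid S)\le\frac32\cdot\frac{17W}{B}\le34\cdot\frac{\mathrm{OPT}_B(\sigma_r)}{B}.$$

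Finally, add the nodes of $T$ to $S$ one at a time. Since $\sigma$ is monotone and $F(t\mid\cdot)$ is non-increasing,
$$\sigma(T)\le\sigma(S\cup T)\le\sigma(S)+\Lambda\sum_{t\in T}F(t\mid S).$$
Substituting the bound on $F$ completes the proof. ∎

### 4.2 Guarantees for the Robust Ratio

Theorem 4 remains true if nodes are added to $S$. To bound the ratio, we add nodes that guarantee some influence in every scenario. Throughout this section, $r$ satisfies (1), and all guarantees hold with high probability. If a budget exceeds $n$, we simply select all of $V$.

**Corollary 5.** *Let $\Sigma$ be any set of $\Lambda$-dominated functions. In polynomial time, one can find $B$ seeds $S$ with $\sigma(S)\ge\mathrm{OPT}_k(\sigma)-34\Lambda kn/B$ for all $\sigma\in\Sigma$, and with*
$$\rho(S)\ge\frac{B^2}{B^2+34\Lambda kn}.$$
*In particular, $\lceil6\sqrt{\Lambda kn/\epsilon}\,\rceil$ seeds give $\rho(S)\ge1-\epsilon$.*

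*Proof.* Pad the output of Intercept to exactly $B$ nodes. Then use $\mathrm{OPT}_B(\sigma_r)\le n$ and $\sigma(S)\ge B$. ∎

The corollary extends to networks that violate (1) on a set $V_0$ of nodes, at a cost of $|V_0|$ further seeds. Delete the edges entering $V_0$, run the algorithm, and add $V_0$ to its output. Lemma 1 did not use (1), and the deleted edges do not affect $F(t\mid S)$ when $S\supseteq V_0$.

**Corollary 6.** *Let $\Sigma$ be any set of $\Lambda$-dominated functions. Let $\sigma^-$ be a given DIC or DLT function with $\sigma\ge\sigma^-$ for all $\sigma\in\Sigma$, and put $\kappa_B=\mathrm{OPT}_B(\sigma_r)/\mathrm{OPT}_B(\sigma^-)$. In polynomial time, one can find at most $2B$ seeds $S$ with*
$$\rho(S)\ge\frac{1}{1+68\Lambda\kappa_Bk/B}.$$

*Proof.* The greedy algorithm with sampling [17] finds $B$ nodes whose influence under $\sigma^-$ is at least $\mathrm{OPT}_B(\sigma^-)/2$. Add them to the output of Intercept. The error term in Theorem 4 is then at most $68\Lambda\kappa_B(k/B)\,\sigma(S)$. ∎

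**Theorem 7.** *For the DLT Perturbation Interval model with width $q$, one can find in polynomial time a set $S$ of $O(k/\epsilon+\sqrt{qkn/\epsilon})$ seeds with $\rho(S)\ge1-\epsilon$.*

*Proof.* We apply Corollary 6 with $\Lambda=1$ and $\sigma^-=\sigma_\ell$. We claim that $\kappa_B\le4+8qn/B$.

Let $X$ attain $\mathrm{OPT}_B(\sigma_r)$, let $R$ consist of $B$ independent uniformly random nodes, and let $j=\lceil1/(2q)\rceil$. Fix a reverse walk for $r$ that meets $X$. Either it meets $X$ within its first $j$ nodes, or it has at least $j$ nodes. In the second case, $R$ contains one of its first $j$ nodes with probability at least
$$1-e^{-Bj/n}\ge\frac{1}{1+n/(Bj)}\ge\frac1{1+2qn/B}.$$

A reverse walk for $\ell$ is obtained from one for $r$ by stopping at each edge $e$ independently with probability $1-\ell_e/r_e\le q$. The first $j$ nodes (or all nodes, if there are fewer) survive with probability at least $1-(j-1)q\ge1/2$. By subadditivity and (2),
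$$2\,\mathrm{OPT}_B(\sigma_\ell)\ge\mathbb E[\sigma_\ell(X\cup R)]\ge\frac{\mathrm{OPT}_B(\sigma_r)}{2(1+2qn/B)}.$$
This proves the claim.

Corollary 6 now gives $\rho(S)\ge1-272k/B-544qkn/B^2$. It remains to choose $B=\lceil544k/\epsilon+33\sqrt{qkn/\epsilon}\,\rceil$. ∎

### 4.3 Tight Examples and Simple Heuristics

A constant ratio trivially requires $\Omega(k)$ seeds, as the empty graph shows. The next example shows that the other terms are needed as well, regardless of running time.

**Proposition 8.** *Let $k\le B\le n/2$ and $q\in(0,1]$. There is an instance of width $q$ satisfying (1), valid for both DLT and DIC, in which every set $S$ with $|S|\le B$ has*
$$\rho(S)\le\frac{B}{\kappa_Bk}\le\frac{4B^2}{qkn},$$
*where $\kappa_B$ is taken with $\sigma^-=\sigma_\ell$.*

*Proof.* Take $2B$ disjoint directed paths of $d=\lfloor n/(2B)\rfloor\ge n/(4B)$ nodes each, with intervals $[1-q,1]$. All other nodes are isolated.

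At the lower endpoints, the best single seed has influence $d'=\sum_{i<d}(1-q)^i\le1/q$. Thus, $\kappa_B=d/d'$. The set $S$ misses at least $k$ paths. Put weight 1 on these and $1-q$ on the others. Then $\sigma(S)\le Bd'$, while $\mathrm{OPT}_k(\sigma)\ge kd$. ∎

Together with Corollary 5, the case $q=1$ determines the best ratio that $B\ge k$ seeds can guarantee under (1): it is $\Theta(\min\{1,B^2/(kn)\})$. Beyond (1), the dependence on $B$ becomes linear. The example is a variant of the near-critical cliques of [8, 12].

**Proposition 9.** *Fix $\delta\in(0,1]$. There are DIC interval instances with $\sum_ur_{u,v}\le1+\delta$ for all $v$ in which every set $S$ with $|S|\le\delta n/4$ has $\rho(S)=O_\delta(|S|/n)$, even for $k=1$.*

*Proof.* Give every edge of the complete directed graph the interval $[0,(1+\delta)/n]$. The adversary sets the edges incident on $S$ to 0 and all others to their upper endpoints. Then $\sigma(S)=|S|$.

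The live edges on $V\setminus S$ form a random digraph on $n'\ge(1-\delta/4)n$ nodes, with edge probability at least $(1+\delta/2)/n'$. In such a graph, a fixed node reaches $\Omega_\delta(n)$ nodes in expectation [16]. ∎

Running the greedy algorithm on the endpoints does not achieve our bounds. Take $k=1$, a directed path on $n/2$ nodes with intervals $[0,1]$, and $n/4$ disjoint edges of known weight 1. Give the greedy algorithm $B\le n/4$ seeds. At the lower endpoints, it selects only tails of the disjoint edges. At the upper endpoints, it selects the first node of the path, and then tails of the disjoint edges. If the adversary removes just the first edge of the path, even the union of the two solutions has ratio $O(B/n)$. Corollary 5 achieves a constant ratio with $O(\sqrt n)$ seeds.

## 5 Future Work

For approximation factors bounded away from 1, our lower bound rests on the Planted Clique Hypothesis. It would be good to base it on P ≠ NP. The reductions also use a growing $k$. For constant $k$, a constant-factor approximation with few extra seeds may exist for the DLT model.

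Our algorithm solves linear programs over $O(n^2)$ sampled walks. A nearly linear-time version would make it possible to compare early interception with plain coverage on real networks. Finally, Proposition 9 rules out a general theorem for supercritical cascades, but it does so by isolating the seeds completely. Conditions on the lower endpoints that prevent this might extend the approach beyond (1).

## A Proof of Theorem 2

All three parts use one network. It consists of about $\sqrt n$ blocks, and every good seed set must touch the one block that contains a hidden solution.

**Blocks.** Fix constants $\gamma,\xi\in(0,1)$. Let $N$ be large, let $k,h\le N$ be positive integers, and let $1\le Y\le N$.

A *block* consists of a DLT network with fixed weights on at most $N$ *core* nodes, and of at most $N$ *tests*. Test $j$ has coefficients $c_{u,j}\in[0,1]$. It gives a set $T$ of core nodes the *score*
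$$a_j(T)=\sum_uc_{u,j}\Pr[T\text{ activates }u].$$
We require $a_j(T)\le2Y$ whenever $|T|\le k$.

A set of tests is *quiet* if, for each $T$ with $|T|\le k$, at most $\xi h|T|/k$ of them give $T$ a score above $\gamma Y$. We distinguish two kinds of blocks.

- A block is *weak* if the set of all its tests is quiet.
- A block is *strong* if there are a set $T^*$ of at most $k-1$ core nodes and a set $J^*$ of $h$ tests such that $a_j(T^*)\ge Y$ for all $j\in J^*$, and the other tests form a quiet set.

**The network.** Take $M=N^{\lceil3/\epsilon\rceil}$ blocks, and define
$$y=\frac{Y}{2N},\qquad D=\Big\lceil\frac{k}{\xi hy}\Big\rceil,\qquad P=\Big\lceil\frac{4MND}{q}\Big\rceil,\qquad U=hDPy,\qquad Q=\lceil4\xi U\rceil.$$
Notice that $P\le kP\le\xi U$ and $Q\le5\xi U$.

Add a node $s$, with edges of weight 1 to $Q$ new leaves. For each test $j$, add $D$ *chains*. A chain is a directed path on $P$ nodes whose edges have intervals $[1-q,1]$. These are the only uncertain edges. The first node of a chain has an edge of weight $\gamma y$ from $s$, and an edge of weight $c_{u,j}/(2N)$ from each core node $u$ of its block. Condition (1) holds because $y\le1/2$.

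A seed set *touches* a block if it contains a core node or a chain node of that block.

We have $D=O(N^2)$, so $M\le n=O(M^2N^6)$. Consequently, $k\le n^\epsilon$, and
$$k\,n^{1/2-\epsilon}=O(M^{1-2\epsilon}N^4)=O(M/N^2). \tag{4}$$

**Lemma 10.** *The following hold for the DLT model.*

1. *If all blocks are weak, then $\rho(\{s\})\ge1/2$.*
2. *If one block is strong and all others are weak, then $\rho^*\ge1/2$. Moreover, every set $S$ with $|S|\le M$ that does not touch the strong block has $\rho(S)\le(\gamma+6\xi)/(1+\gamma)$.*

*If the cores have no edges, the same holds for the DIC model, with the lower bounds halved and the upper bound doubled.*

*Proof.* Let $S^*=\{s\}\cup T^*$, where we take $T^*=J^*=\emptyset$ in the first case. We write $a_j(T)$ for the score of the part of $T$ that lies in the core of the block of $j$.

Fix any weights in the intervals. For a chain $C$ of test $j(C)$, let $p_C\le P$ be the influence of its first node. Then
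$$\sigma(S^*)\ge Q+\Gamma,\qquad\text{where }\ \Gamma=\sum_Cp_C\Big(\gamma y+\frac{a_{j(C)}(T^*)}{2N}\Big).$$

Now let $|T|\le k$. Count $s$, its leaves and all core nodes as active, and allow $P$ nodes for each seed on a chain. This gives
$$\sigma(T)\le(MN+1)+Q+kP+\sum_Cp_C\Big(\gamma y+\frac{a_{j(C)}(T)}{2N}\Big).$$

We compare the last sum with $\Gamma$, test by test. For $j\in J^*$, we have $a_j(T)\le2Y\le2a_j(T^*)$. For a test with $a_j(T)\le\gamma Y$, the bracket is at most $2\gamma y$. By quietness, at most $\xi h$ tests remain over all blocks, and the score of each contributes at most $2DPy$. The last sum is therefore at most $2\Gamma+2\xi U$. Since $MN+1\le P\le\xi U$ and $kP\le\xi U$,
$$\sigma(T)\le Q+4\xi U+2\Gamma\le2\sigma(S^*).$$
This proves both lower bounds.

Next, suppose that $|S|\le M$ and that $S$ does not touch the strong block. Put weight 1 on the chains of $J^*$, and $1-q$ on all other chains. Then $\sigma(S^*)\ge(1+\gamma)U$.

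From $S$, the chains of $J^*$ can be entered only through $s$, so they contribute at most $\gamma U$ to $\sigma(S)$. On the other chains, each first node and each seed accounts for at most $1/q$ active nodes in expectation. Hence,
$$\sigma(S)\le\gamma U+Q+(MN+1)+\frac{MND+M}{q}\le\gamma U+Q+P\le(\gamma+6\xi)U.$$

Finally, suppose that the cores have no edges. Passing from DLT to DIC then changes only the activation probabilities of the first nodes of chains. For non-negative $w_i$ with $\sum_iw_i\le1$, we have $\frac12\sum_iw_i\le1-\prod_i(1-w_i)\le\sum_iw_i$. So all upper bounds on influence remain valid, and all lower bounds lose at most a factor of 2. ∎

Suppose that an $\alpha$-approximation with blow-up $n^{1/2-\epsilon}$ exists. Run it $N$ times, ignore any oversized outputs, and *mark* all blocks touched by the others. By (4), only $O(M/N)$ blocks are marked.

Assume that one block is strong and the rest are weak, and that $\alpha$ times the lower bound on $\rho^*$ in Lemma 10 exceeds the upper bound there. Then the strong block is marked with probability at least $1-3^{-N}$.

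**Part 1.** By [2, 23], there are constants $d\ge2$ and $\delta\in(0,1)$ and a polynomial-time map from formulas to pairs $(H,K)$ with the following properties. The graph $H$ has at most $3K$ vertices and maximum degree at most $d$. If the formula is satisfiable, then $H$ has an independent set of size $K$. Otherwise, all independent sets have size at most $(1-\delta)K$.

We may give all formulas up to a given length the same sufficiently large $K$. To do so, take as many disjoint copies of $H$ as fit, and fill up with isolated vertices. This at most halves $\delta$, and we keep the name $\delta$ for the new constant.

Let $\eta=\delta/(3d^2)$ and $\beta=\delta\eta$, so that $d^2\eta^2=\beta/3$. The core of the block is $H$, with weight $\eta$ in both directions on each edge. There is a single test, with coefficients $c_u=1-\eta\deg(u)$.

The score $a(T)$ is a sum over the simple paths that start in $T$ and do not return to $T$. A path with $i$ edges that ends in $u$ contributes $\eta^ic_u$. Consider $t\in T$ with $\deg_T(t)$ neighbors in $T$. Its paths with at most one edge contribute between $1-\eta\deg_T(t)-d^2\eta^2$ and $1-\eta\deg_T(t)$. Its longer paths contribute at most $\sum_{i\ge2}(d\eta)^i\le2d^2\eta^2$. If $e(T)$ denotes the number of edges of $H$ inside $T$, we obtain
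$$|T|(1-\beta/3)-2\eta\,e(T)\;\le\;a(T)\;\le\;|T|(1+2\beta/3)-2\eta\,e(T).$$

Set $N=3K$, $k=K+1$, $h=1$, $Y=K(1-\beta/3)$ and $\gamma=1-\beta/2$. For large $K$, sets of size at most $k$ have score at most $2Y$. If the formula is satisfiable, an independent set of size $K$ shows that the block is strong.

If it is unsatisfiable, then $e(T)\ge|T|-(1-\delta)K$ for all $T$. The resulting upper bound on $a(T)$ increases with $|T|$. For $|T|\le k$ and large $K$, it gives
$$a(T)\le K(1-4\beta/3)+2\le(1-\beta)Y+2\le\gamma Y.$$
So the block is weak.

Choose $\xi=(1-\gamma)/24$. The upper bound in Lemma 10 is then $\frac{1+3\gamma}{4(1+\gamma)}<\frac12$. Let $\alpha_0<1$ be any constant larger than twice this value.

We now use an $\alpha_0$-approximation to solve a formula $\varphi$, taking $K\ge|\varphi|$. We maintain a list of partial assignments. The invariant is that if $\varphi$ is satisfiable, then some member of the list extends to a satisfying assignment.

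For each variable in turn, replace each member by its two extensions. Then, as long as the list has at least $M$ members, take $M$ of them, build the network from the corresponding restrictions of $\varphi$, and delete one member whose block is unmarked.

If exactly one of the $M$ restrictions is satisfiable, then its block is marked with probability at least $1-3^{-N}$, and it survives. If none or at least two are satisfiable, then every deletion preserves the invariant.

There are polynomially many deletions, so the invariant holds throughout with probability $1-o(1)$. At the end, we check the remaining assignments directly. Hence, NP = RP. If the approximation algorithm is deterministic, so is this procedure, and P = NP.

**Part 2.** Given $\alpha$, choose $\gamma$ and $\xi$ with $2(\gamma+6\xi)<\alpha/4$. Let $p_0=\gamma/8$, $K=\lfloor N^{1/4}\rfloor$, $Y=h=K$ and $k=K+1$.

A graph on $N$ vertices defines a block as follows. The core nodes are the vertices, with no edges between them. For each vertex $j$, there is a test with $c_{u,j}=1$ if $u$ equals $j$ or is adjacent to $j$, and $c_{u,j}=0$ otherwise. Sets of size at most $k$ have score at most $k\le2Y$.

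We claim that $G(N,p_0)$ gives a weak block, except with probability $e^{-\Omega(K)}$. Let $g=\lceil\sqrt K\rceil$. Suppose that a set $J$ of $g$ tests all give score above $\gamma K$ to a set $T$ with $|T|\le k$. Then each $j\in J$ has more than $\gamma K-g\ge\gamma k/2$ neighbors in $T\setminus J$.

For fixed $T$ and $J$, the number of edges between $J$ and $T\setminus J$ is binomial with mean at most $\gamma gk/8$. It reaches $\gamma gk/2$ with probability at most $(e/4)^{\gamma gk/2}$. There are at most $(N+1)^{k+g}$ pairs $(T,J)$, and $g$ grows polynomially in $N$. By a union bound, no such pair exists, except with probability $e^{-\Omega(K)}$.

In that case, every $T$ has fewer than $g$ scores above $\gamma K$. If it has any, then $|T|>\gamma K$, and so $\xi h|T|/k\ge g$ for large $N$. This proves the claim.

Planting a clique on $K$ vertices does not change the tests of the other vertices. The block thus becomes strong, with $T^*$ and $J^*$ both equal to the clique.

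Given an input graph, place its block at a uniformly random position among $M-1$ blocks drawn independently from $G(N,p_0)$. Answer "planted" if its block is marked. If the input has a planted clique, this happens with probability $1-o(1)$. If not, the position is independent of the network, so it happens with probability $O(1/N)$. This contradicts the hypothesis, for either diffusion model.

**Part 3.** Use the network of Part 2, with $S=\{s\}$. By Lemma 10, with probability $1-o(1)$, we have $\rho(S)\ge1/4$ if the input has no planted clique, and $\rho(S)\le2(\gamma+6\xi)$ if it has one. Since $\gamma$ and $\xi$ are arbitrarily small constants, a constant-factor estimate of $\rho(S)$ distinguishes the two cases.

For a given $\sigma\in\Sigma$, sampling and the greedy algorithm estimate $\sigma(S)/\mathrm{OPT}_k(\sigma)$ within a constant factor. So finding a nearly worst-case $\sigma$ would distinguish the two cases as well. ∎
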